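# Discovering subgroups that benefit on average in matched observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gui, Small and Ren (2026) select subgroups in matched observational studies with finite-sample control of the false discovery rate (FDR). Their theorem counts a discovery as false only when the treatment has no effect on any member of the subgroup. We prove FDR control for interactive screening under a weaker condition than their bounded skewness, with their main theorem as a special case. The weaker condition lets us count as false every subgroup whose *average* effect is at most a given margin. The resulting guarantee holds in finite samples under Rosenbaum's sensitivity model, with any number of controls and no restriction on the potential outcomes. In this setting no single subgroup can be tested with useful power. Nevertheless, with many large subgroups our method asymptotically retains the discoveries of the large-sample analysis. We also find the sharp threshold on the number of benefiting subgroups needed for consistent selection, and give a version for subgroups chosen from the outcomes.

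## 1 Introduction

### 1.1 Subgroups that benefit on average

What has been learned when a subgroup is declared significant? In a study of the returns to college, a reader would like to conclude that college raises the average earnings of that subgroup. Rejecting Fisher's sharp null says much less. Gui, Small and Ren (2026), henceforth GSR, note in their analysis of the Wisconsin Longitudinal Study that one affected matched set makes a whole subgroup nonnull. A subgroup in which one person gains and everyone else loses is therefore a true discovery.

The hypothesis that matches the reader's question is Neyman's weak null, which says that the average effect in the subgroup is nonpositive, or does not exceed the cost of treatment. This paper controls the FDR for weak nulls under the same design assumptions as GSR.

### 1.2 Average effects with controlled error

**Subgroup selection.** For sharp nulls in matched studies, Hsu et al. (2015) control the family-wise error rate, and Karmakar, Heller and Small (2018) control the FDR with the Benjamini–Hochberg (BH) procedure. Duan, Wasserman and Ramdas (2024) give interactive methods for experiments. They also consider nonpositive individual effects, as do Caughey et al. (2023) for a single hypothesis. These nulls still constrain every unit they concern.

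**Tests of a weak null.** Fogarty (2020, 2023) gives sensitivity analyses for the average effect that are valid in large samples under regularity conditions. Recent finite-sample methods use binary outcomes (Wilson, 2026; Sudijono, Dobriban and Tchetgen Tchetgen, 2026) or known bounds (Freidling, 2026; Zhu and Duchi, 2026). For a single test some restriction is unavoidable, for the reason found by Bahadur and Savage (1956): one unobserved potential outcome can be low enough to cancel all the observed benefit.

**Using multiplicity.** Such an outcome is easy to hide in one subgroup and hard to hide in many. In a matched set of size $n$ with hidden bias at most $\Gamma$, the odds that it stays hidden are at most $(n-1)\Gamma$. The subgroups that show an extreme negative value therefore indicate how many others conceal one. Estimating the unseen from the seen in this way is in the spirit of Good (1953).

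### 1.3 Adaptive multiple testing

Two estimates of the number of false discoveries are in common use. One counts negative signs (Barber and Candès, 2015; Lei and Fithian, 2018; GSR) and needs a bound on the odds of a positive null sign. Barber, Candès and Samworth (2020) and Zhang (2026) study inexact versions of this bound. The other counts large p-values (Storey, Taylor and Siegmund, 2004; Lei and Fithian, 2016) and needs valid p-values.

Our main statistics meet neither requirement. Their p-values can be invalid, but the excess error is bounded by a multiple of the probability of a negative sign. We show how to add the two estimates and keep exact FDR control under interactive screening.

### 1.4 Our contributions

1. We prove finite-sample FDR control under a relaxed skewness condition (Theorem 1). Theorem 1 of GSR is a special case.
2. We obtain finite-sample FDR control for subgroup average effects with arbitrary potential outcomes (Theorem 2). For pairs, the skewness constant is still $\Gamma$. To our knowledge, no earlier method has both this guarantee and nontrivial power.
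3. We show that the guarantee is asymptotically free when there are many large subgroups (Theorem 3). We also find the sharp threshold on the number of benefiting subgroups needed for consistent selection (Theorem 4).
4. We extend the guarantee to subgroups chosen from a catalogue after seeing all the data (Theorem 5).

The paper is theoretical. Proofs are in Appendix A.

## 2 Problem setup

There are $I$ matched sets. Set $i$ has $n_i\ge2$ units, of which one, indexed by $J_i$, is treated. Unit $(i,j)$ has potential outcomes $y_{ij}(1)$ and $y_{ij}(0)$, and we observe the one that corresponds to its treatment. All probabilities condition on the matched structure and on the collection $\mathcal F$ of covariates, confounders and potential outcomes.

The $J_i$ are independent, and $\pi_{ij}=\mathbb P(J_i=j)$ obeys the sensitivity model of Rosenbaum (1987):

$$\pi_{ij}\le\Gamma\,\pi_{ij'}\qquad\text{for all } i,j,j'. \tag{1}$$

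As in GSR, a partition $\mathcal G$ of the matched sets into $K$ subgroups is fixed given $\mathcal F$. Section 5 relaxes this requirement.

**Inferential target.** Fix a margin $\delta\in\mathbb R$. The weak null for subgroup $g$ is

$$H_g:\quad \frac{\sum_{i\in g}\sum_{j=1}^{n_i}\{y_{ij}(1)-y_{ij}(0)\}}{\sum_{i\in g}n_i}\le\delta. \tag{2}$$

Let $\mathcal H_0$ be the set of null subgroups. For $\alpha\in(0,1)$, we want a selection $\hat{\mathcal S}\subseteq\mathcal G$ with

$$\mathrm{FDR}=\mathbb E\bigg[\frac{|\hat{\mathcal S}\cap\mathcal H_0|}{1\vee|\hat{\mathcal S}|}\bigg]\le\alpha .$$

When $\delta\ge0$, this implies FDR control for the sharp nulls.

We write $x^+=x\vee0$ and $x^-=(-x)\vee0$, and $\bar\Phi$ for the standard normal tail. In Definition 1, Section 3.2 and Theorem 1, the constant $\kappa>0$ and the set $\mathcal H_0$ are arbitrary. Elsewhere the nulls are (2) and

$$\kappa=(n-1)\Gamma,\qquad n=\max_i n_i .$$

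## 3 Subgroup selection for average effects

### 3.1 Construction of test statistics

From the data of each subgroup we compute visible information $V_g$, a sign $L_g\in\{\pm1\}$, and a number $p_g\in[0,1]$. We require $p_g=1$ whenever $L_g=-1$.

**Definition 1 (relaxed skewness).** Let $\kappa>0$ and $\lambda\in[0,1)$. The statistics satisfy $(\kappa,\lambda)$-relaxed skewness if, for every $g\in\mathcal H_0$ and $u\in[0,\lambda]$,

$$\mathbb P(p_g\le u\mid V_g)\le u+\kappa\,\mathbb P(L_g=-1\mid V_g). \tag{3}$$

With $p_g=\mathbf 1\{L_g=-1\}$ and $\lambda=0$, this is the $\kappa$-bounded skewness of GSR. With $L_g\equiv1$, it says that $p_g$ is a valid p-value at levels up to $\lambda$. We now construct statistics that satisfy (3) under the weak null.

**Scores.** Let $Y_i$ be the treated outcome in set $i$, minus the mean of the control outcomes, minus $\delta$. We use the worst-case inverse probability weighted score of Fogarty (2020, 2023),

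$$X_i=\frac{n_i-1+\Gamma}{\Gamma}\,Y_i^+-\{1+(n_i-1)\Gamma\}\,Y_i^- .$$

Let $Y_{ij}$ and $x_{ij}$ be the values of $Y_i$ and $X_i$ when $J_i=j$. By (1), $\pi_{ij}$ lies between $1/\{1+(n_i-1)\Gamma\}$ and $\Gamma/(n_i-1+\Gamma)$, so $\pi_{ij}x_{ij}\le Y_{ij}$. Also $\sum_jY_{ij}=\sum_j\{y_{ij}(1)-y_{ij}(0)-\delta\}$. Hence

$$\sum_{i\in g}\mathbb E X_i\le0\quad\text{under }H_g. \tag{4}$$

**The sign statistic.** Put $a_i=\max_jx_{ij}^-$ and $a_g=\max_{i\in g}a_i$. The scores in $g$ are bounded below by $-a_g$, but $a_g$ depends on unobserved outcomes. We replace it by a guess.

Fix $\eta\ge0$, with default value $1/\log(1+|g|)$. Let $\beta(x)=\|x\|_\infty+\eta\|x\|_2$, with $\beta=0$ for an empty vector. Writing $X_g=(X_i)_{i\in g}$, define

$$b_g=\beta(X_g),\qquad L_g=\begin{cases}-1&\text{if }-X_i>\beta(X_{g\setminus i})\text{ for some }i\in g,\\ +1&\text{otherwise.}\end{cases} \tag{5}$$

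For $\eta=0$ and no ties, $L_g$ is the sign of the score of largest magnitude. This is the simplest sign statistic of GSR, applied to the scores. The next lemma bounds the probability that the guess is too small by the probability of an observable event.

**Lemma 1.** For any collection $g$ of matched sets, null or not, and any $i\in g$,

$$\mathbb P\{\beta(X_g)<a_i\}\le\kappa\,\mathbb P\{-X_i>\beta(X_{g\setminus i})\}.$$

**The p-value.** For a given subgroup write $m=|g|$, $T=\sum_{i\in g}X_i$, $S=\|X_g\|_2$ and $M=\|X_g\|_\infty$. We add the subscript $g$ when needed.

**Definition 2.** A *p-value function* is a statistic $\psi_g(b)\in[0,1]$, computed from $X_g$ and defined for $b\ge M$, that is nondecreasing in $b$ and satisfies $\mathbb P\{\psi_g(a_g\vee M)\le u\}\le u$ for all $u\ge0$ under $H_g$.

**Lemma 2.** Let $a_0=\max_{i\in g}X_i^-\vee\frac{M}{(1+\kappa)m}$. The following are p-value functions:

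$$\psi^{\rm N}_g(b)=1\wedge\bigg\{\bar\Phi\Big(\frac{T-2b}{S+b\sqrt{2\log m}}\Big)+\Big(\frac{2b}{T-2b}\Big)^{2/3}+\frac1m\bigg\},$$

$$\psi^{\rm B}_g(b)=1\wedge\bigg\{a_0\int_0^{1/b}\prod_{i\in g}(1+\ell X_i)\,d\ell\bigg\}^{-1}.$$

Here $\psi^{\rm N}_g(b)=1$ if $T\le2b$, and both functions equal 1 if $M=0$.

The first function treats the unknown variance by the method of Berger and Boos (1994). It approaches the normal p-value, although slowly. The second is a mixture of bets, as in Waudby-Smith and Ramdas (2024), and can be exponentially small in $m$.

**Lemma 3.** Let $V_g$ consist of the covariates and set sizes of $g$, and let $L_g$ be as in (5). For any p-value function, set $p_g=\psi_g(b_g)$ if $L_g=1$ and $p_g=1$ otherwise. These statistics satisfy $(\kappa,\lambda)$-relaxed skewness for every $\lambda\in[0,1)$.

**Small subgroups.** With only a few pairs per subgroup these p-values are uninformative. The sign of the total can be used in their place.

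**Lemma 4.** Suppose that all sets are pairs and that $\Gamma$ is an integer. Fix $h\ge0$. Let $L_g=-1$ exactly when $T_g<-h/\Gamma$, and let $p_g=\mathbf 1\{T_g\le h\}$. Let $V_g$ consist of the covariates and $\mathbf 1\{-h/\Gamma\le T_g\le h\}$. These statistics satisfy $(\Gamma,0)$-relaxed skewness.

A noninteger $\Gamma$ can be rounded up before the scores are formed.

### 3.2 The subgroup selection procedure

We keep the screening scheme of GSR, add a decreasing cutoff for $p_g$, and change the estimate of the false discovery proportion (FDP).

**Initialization.** Fix $\gamma\in(0,1]$ and draw $\xi_g\sim\mathrm{Bern}(\gamma)$, independently of each other and of the data. The first screened set is $\mathcal O_0=\{g:p_g>\lambda,\ \xi_g=0\}$. GSR take this way of obtaining training data from Freestone, Noble and Keich (2024). Setting $\gamma=1$ removes the randomization.

**Screening order.** At step $t$ the analyst sees every $V_g$, the sets $\mathcal O_0,\dots,\mathcal O_t$, and the full data of the subgroups in $\mathcal O_t$. At step 0 she chooses a cutoff $u_0\in[0,\lambda]$. At each step she then chooses $\mathcal O_{t+1}\supseteq\mathcal O_t$ and $u_{t+1}\in[0,u_t]$. Any rule based on what she sees is allowed, and the number of steps is finite.

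**FDP estimate and stopping rule.** Among the subgroups outside $\mathcal O_t$, count

$$P_t=\#\{p_g\le u_t\},\qquad B_t=\#\{p_g>\lambda\},\qquad N_t=\#\{L_g=-1\}.$$

Put $w_t=u_t/(1-\lambda)$ and $k_t=\kappa+(1+\kappa)w_t$. The two estimates of Section 1.3 become

$$A_t=w_t(1+B_t),\qquad D_t=k_t(1+N_t).$$

The sequence $A_t$ is nonincreasing. With the convention $0/0=0$, define

$$C_t(A,D)=D_t\vee\max_{s<t}\frac{A_t}{A_s}D_s,\qquad \widehat{\mathrm{FDP}}(t)=\frac{A_t+C_t(A,D)}{\gamma P_t}. \tag{6}$$

The estimate is infinite when $P_t=0$. Let $\tau$ be the first step with $\widehat{\mathrm{FDP}}(t)\le\alpha$, and select

$$\hat{\mathcal S}=\{g\notin\mathcal O_\tau:\ p_g\le u_\tau\}. \tag{7}$$

If there is no such step, select nothing.

**Remark 1 (a step-up form).** Take $\gamma=1$ and screen nothing, so that $B_t=B$ and $N_t=N$ are constant. Then $C_t(A,D)=D_t$. With a suitable grid of cutoffs (Appendix A.5), the procedure selects the $R$ smallest values of $p_g$, where

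$$R=\max\{r:p_{(r)}\le u(r)\},\qquad u(r)=\lambda\wedge\frac{(1-\lambda)\{\alpha r-\kappa(1+N)\}}{1+B+(1+\kappa)(1+N)}, \tag{8}$$

and $\max\varnothing=0$. This is close to Storey's procedure, with $\kappa(1+N)$ of the $\alpha r$ permitted errors reserved for subgroups that conceal an extreme outcome.

### 3.3 Finite-sample FDR control

**Theorem 1.** Suppose that the data of different subgroups are independent and that their statistics satisfy $(\kappa,\lambda)$-relaxed skewness. For every screening rule, the selection (7) has $\mathrm{FDR}\le\alpha$.

The proof builds on the leave-one-out argument of Barber, Candès and Samworth (2020), which GSR also use. That argument depends on all negative subgroups sharing one leave-one-out stopping time. Here negative signs and large p-values have different weights, so there are two such times. The maximum in (6) makes the two contributions add to at most one.

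Combining Theorem 1 with Lemmas 3 and 4 gives the guarantee for average effects.

**Theorem 2.** Assume (1). Run (7) with $\kappa=(n-1)\Gamma$ on the statistics of Lemma 3, or on those of Lemma 4 where it applies. For all real potential outcomes, all subgroup sizes and every screening rule,

$$\mathbb E\bigg[\frac{\#\{g\in\hat{\mathcal S}:\text{the average effect in }g\text{ is at most }\delta\}}{1\vee|\hat{\mathcal S}|}\bigg]\le\alpha .$$

### 3.4 Comparison with existing work

**The theorem of GSR.** Let $V_g$ contain their covariates, magnitudes and unmasked signs. Use their $L_g$ and their $\kappa$, and set $p_g=\mathbf 1\{L_g=-1\}$ and $\lambda=0$. Then $A_t=0$, and (6) equals $\kappa(1+N_t)/(\gamma P_t)$. Our procedure returns their selection, and our Theorem 1 becomes theirs.

**Their statistics under the weak null.** Suppose that every subgroup has thirteen pairs and that all control potential outcomes are zero. The effect is $+2$ in four pairs and $-1$ in the other nine, so every average effect is negative. Build their sign from the four largest magnitudes, as in their simulations. It equals $+1$ in every subgroup, so all subgroups are selected once $K\ge\Gamma/(\gamma\alpha)$. The FDR for (2) with $\delta=0$ is one. This is consistent with their theorem, since the sharp nulls are false.

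**Why magnitudes stay masked.** For weak nulls our $V_g$ shows less than theirs, and the magnitudes cannot be added. Consider pairs. Suppose that $V_g$ determines $(|Y_i|)_{i\in g}$ and that (3) holds in every study satisfying $H_g$. Given any observed data, lower the unobserved treated outcomes until the unobserved value of each $Y_i$ is below $-|Y_i|$. Then $H_g$ holds and $V_g$ identifies the assignment. Condition (3) at $u=\lambda$ becomes

$$\mathbf 1\{p_g\le\lambda\}\le\lambda+\kappa\mathbf 1\{L_g=-1\}.$$

This forces $p_g>\lambda$, so nothing could ever be selected.

**BH with valid p-values.** Section 4.2 shows that BH, applied to subgroup p-values that are valid for (2), makes a discovery with probability at most $2\alpha$ in any unconfounded study. This holds however large the effects are.

## 4 The cost of unrestricted outcomes

### 4.1 Comparison with the large-sample analysis

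Let $z_g=T_g/S_g$, with $0/0=0$, and let $\tilde p_g=\bar\Phi(z_g)$. This is the self-normalized version of the studentized large-sample p-value.

Our benchmark $\tilde{\mathcal S}(\alpha',\lambda')$ is the procedure of Storey, Taylor and Siegmund (2004) applied to the $\tilde p_g$. It selects $\{g:\tilde p_g\le\tilde u\}$, where $\tilde u$ is the largest $u\in[0,\lambda']$ with

$$u\,(1+\#\{\tilde p_g>\lambda'\})\le(1-\lambda')\,\alpha'\,\#\{\tilde p_g\le u\}.$$

The benchmark has no finite-sample guarantee for (2).

Call a subgroup *regular* if $0<M_g\le S_g/\{2\log(1+|g|)\}$. This can be checked from the data. If the scores are i.i.d. draws from a fixed nondegenerate law with a finite third moment, then $M_g/S_g=o_P(|g|^{-1/6})$, so regularity has probability tending to one.

**Theorem 3.** Let $\hat{\mathcal S}$ be the procedure (8) applied to the statistics of Lemma 3, with $\psi^{\rm N}$, the default $\eta$, and $\lambda\in(0,1/2)$. Consider any sequence of data sets with $\kappa$ fixed and $\min_g|g|\to\infty$.

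1. Suppose that $K\to\infty$ and that all but $o(K)$ subgroups are regular. If $0<\lambda'<\lambda$ and $\alpha'(1-\lambda')<\alpha(1-\lambda)$, then
$$|\tilde{\mathcal S}(\alpha',\lambda')\setminus\hat{\mathcal S}|=o(K).$$
2. Suppose that $K$ is fixed and that all subgroups are regular. Suppose also that $z_g\to\infty$ for $g$ in a set $\mathcal T$ and $z_g\le0$ for $g\notin\mathcal T$. If $|\mathcal T|>\kappa/\alpha$, then eventually $\hat{\mathcal S}=\mathcal T$.

In part 1, $(\alpha',\lambda')$ can be arbitrarily close to $(\alpha,\lambda)$. That part is informative when the benchmark selects a nonvanishing fraction of the subgroups.

### 4.2 How many benefiting subgroups are needed

Let every set have $n$ units, and hold the covariates and the partition fixed. Call a procedure, possibly randomized, *valid* if its FDR for (2) is at most $\alpha$ for all potential outcomes and all probabilities satisfying (1). Call a study *unconfounded* if $\pi_{ij}=1/n$ throughout. Define

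$$\kappa^*=\max_{j\in\mathbb N}\ j\Big(\frac{\kappa}{1+\kappa}\Big)^j .$$

**Theorem 4.** We have $\kappa/e\le\kappa^*\le\kappa$, and the following statements hold.

1. For every valid procedure $\mathcal S$, every unconfounded study and every $\mathcal J\subseteq\mathcal G$,
$$\mathbb E\bigg[\frac{|\mathcal S\cap\mathcal J|}{1\vee|\mathcal S|}\bigg]\le\alpha\,(1+1/\kappa)^{|\mathcal J|}. \tag{9}$$
Consequently, $\mathbb P(\mathcal S=\mathcal T)\le\max\{\alpha|\mathcal T|/\kappa^*,\ e\alpha\}$ for every nonempty $\mathcal T\subseteq\mathcal G$.
2. Let $r=\lfloor\kappa^*/\alpha\rfloor+1\le K$, and use the statistics of Theorem 3. Select $\{g:p_g\le(\alpha r-\kappa^*)/K\}$ if this set has at least $r$ members and no subgroup has $L_g=-1$. Otherwise select nothing. This procedure is valid. In the setting of Theorem 3(2), it eventually selects exactly $\mathcal T$ whenever $|\mathcal T|>\kappa^*/\alpha$.

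Thus for $\alpha<1/e$, consistent selection is possible with more than $\kappa^*/\alpha$ clearly benefiting subgroups and impossible with fewer. For pairs with $\Gamma=2$ and $\alpha=0.1$ we have $\kappa^*=8/9$, so nine subgroups can be recovered and eight cannot.

The requirement of (8) is within a factor $e$ of this limit, and (8) tolerates some negative signs. The theorem also shows that the growth of $\kappa$ with the number of controls cannot be avoided.

Finally, let $p'_g$ be computed from subgroup $g$ and be a valid p-value for $H_g$. Apply (9) with $K=1$ to the test $\mathbf 1\{p'_g\le u\}$. In every unconfounded study this gives $\mathbb P(p'_g\le u)\le(1+1/\kappa)u\le2u$. The variables $2p'_g$ are therefore independent and super-uniform. By the inequality of Simes (1986), BH makes a discovery with probability at most $2\alpha$.

## 5 Subgroups chosen from the outcomes

A tree fitted to the outcomes is generally not fixed given $\mathcal F$. Lemma 1 covers this case if the tree draws its leaves from a catalogue.

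Let $\mathcal C$ be a finite family of possibly overlapping subgroups, with weights $\omega_g\ge0$ summing to at most one. The family and the weights are fixed given $\mathcal F$. An example is the family of all leaves that a covariate tree of given depth could produce.

**Theorem 5.** Assume (1). Fix an integer $r>\kappa/\alpha$ and a p-value function for each $g\in\mathcal C$. Let $\hat b=\max_{i\le I}|X_i|$. Let $\mathcal S\subseteq\mathcal C$ consist of disjoint subgroups, chosen in any way from the full data. Suppose that $\mathcal S$ is always either empty or satisfies

$$|\mathcal S|\ge r\qquad\text{and}\qquad\psi_g(\hat b)\le(\alpha r-\kappa)\,\omega_g\ \text{ for all }g\in\mathcal S .$$

Then its FDR for (2) is at most $\alpha$.

In other words, treating the largest observed score magnitude as a known bound adds at most $\kappa$ to the expected number of false discoveries.

## A Technical proofs

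### A.1 Proof of Lemma 1

The claim is trivial if $a_i=0$. Otherwise choose $j$ with $x_{ij}=-a_i$. The event $\mathcal E=\{\beta(X_{g\setminus i})<a_i\}$ is independent of $J_i$. Since $\beta(X_g)\ge\beta(X_{g\setminus i})\vee|X_i|$,

$$\{\beta(X_g)<a_i\}\subseteq\mathcal E\cap\{J_i\ne j\}.$$

On the other hand,

$$\mathcal E\cap\{J_i=j\}\subseteq\{-X_i>\beta(X_{g\setminus i})\}.$$

By (1), $1-\pi_{ij}\le(n_i-1)\Gamma\pi_{ij}\le\kappa\pi_{ij}$. Multiplying by $\mathbb P(\mathcal E)$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Both functions are nondecreasing in $b\ge M$. For $\psi^{\rm B}$, this is because the integrand is nonnegative on $[0,1/M]$.

Assume $H_g$, and write $a=a_g$ and $b_0=a\vee M$. If $a=0$, then (4) forces all scores to vanish and both functions equal 1. So assume $a>0$.

**The function $\psi^{\rm B}$.** We first show that $a_0\le a$. Clearly $\max_iX_i^-\le a$. If $M>a$, some score takes the value $+M$, and by (1) it does so with probability at least $1/(1+\kappa)$. Every score is at least $-a$. So (4) gives $0\ge M/(1+\kappa)-ma$, as required.

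For $0\le\ell\le1/a$ the factors $1+\ell X_i$ are nonnegative and independent. Hence

$$\mathbb E\prod_{i\in g}(1+\ell X_i)\le\exp\Big(\ell\sum_{i\in g}\mathbb EX_i\Big)\le1 .$$

The nonnegative variable $a\int_0^{1/a}\prod_i(1+\ell X_i)\,d\ell$ therefore has mean at most one. It dominates $a_0\int_0^{1/b_0}\prod_i(1+\ell X_i)\,d\ell$. Markov's inequality gives the claim.

**The function $\psi^{\rm N}$.** We use two standard inequalities.

- For independent centered $Z_i$ with total variance $\sigma^2>0$, the Kolmogorov distance between $\sum_iZ_i$ and $N(0,\sigma^2)$ is at most $\sum_i\mathbb E|Z_i|^3/\sigma^3$. This is the Berry–Esseen theorem; Shevtsova (2010) proves it with the smaller constant $0.56$.
- For independent $Z_i\ge0$ and $x\ge0$, $\mathbb P\{\sum_iZ_i\le\sum_i\mathbb EZ_i-x\}\le\exp\{-x^2/(2\sum_i\mathbb EZ_i^2)\}$ (Maurer, 2003).

*Step 1: conditioning on the maximum.* Let $i_0$ be the first index attaining $y=\max_{i\in g}X_i$. Write $\mathbb P'$ for the law given $(i_0,y)$. The conditioning event is

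$$X_{i_0}=y,\qquad X_i<y\ \ (i<i_0),\qquad X_i\le y\ \ (i>i_0).$$

The scores thus remain independent, and $\mathbb E'X_i\le\mathbb EX_i$ for $i\ne i_0$. Under $\mathbb P'$, the number $b_0=a\vee y$ is constant and bounds every $|X_i|$. By (4),

$$\mathbb E'T\le y+\sum_{i\ne i_0}\mathbb EX_i\le y-\mathbb EX_{i_0}\le2b_0 .$$

*Step 2: a tail bound.* Let $v=\mathbb E'S^2$ and $\sigma^2=\mathrm{Var}'(T)\le v$. If $v=0$ then $\psi^{\rm N}_g=1$, so assume $v>0$. Put $G(x)=\mathbb P'(T-2b_0\ge x)$. For $x>0$ and $\sigma>0$, the Berry–Esseen and Chebyshev inequalities give

$$G(x)\le\bar\Phi\Big(\frac x{\sqrt v}\Big)+\min\Big\{\frac{2b_0}{\sigma},\frac{\sigma^2}{x^2}\Big\}\le\bar\Phi\Big(\frac x{\sqrt v}\Big)+\Big(\frac{2b_0}{x}\Big)^{2/3}.$$

The last step uses $\min\{c,d\}\le c^{2/3}d^{1/3}$. If $\sigma=0$, then $G(x)=0$ and the final bound still holds.

*Step 3: replacing $v$.* If $\sqrt v>S+b_0\sqrt{2\log m}$, then

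$$S^2\le S\sqrt v<v-b_0\sqrt{2v\log m}.$$

Since $\sum_i\mathbb E'X_i^4\le b_0^2v$, Maurer's inequality bounds the probability of this event by $1/m$.

Let $1/m\le u<1$. Outside that event, $\psi^{\rm N}_g(b_0)\le u$ implies $T>2b_0$ and, by Step 2, $G(T-2b_0)\le u-1/m$. The variable $G(T-2b_0)$ is super-uniform under $\mathbb P'$. Hence $\mathbb P'\{\psi_g^{\rm N}(b_0)\le u\}\le u$. For $u<1/m$ the probability is zero. Averaging over $(i_0,y)$ completes the proof. ∎

### A.3 Proofs of Lemmas 3 and 4

**Lemma 3.** Here $V_g$ is constant given $\mathcal F$. Let $u<1$. If $p_g\le u$ and $b_g\ge a_g$, then $\psi_g(a_g\vee M)\le\psi_g(b_g)\le u$. So under $H_g$,

$$\mathbb P(p_g\le u)\le u+\mathbb P(b_g<a_g).$$

Lemma 1, applied to a set $i$ with $a_i=a_g$, bounds the last term by $\kappa\,\mathbb P(L_g=-1)$. ∎

**Lemma 4.** When $-h/\Gamma\le T\le h$ we have $p_g=1$, and (3) is trivial. It remains to show that under $H_g$

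$$\mathbb P(T>h)\le\Gamma\,\mathbb P(T<-h/\Gamma). \tag{10}$$

Raising the probability of the larger score in a pair increases $T$ stochastically. So it suffices to prove (10) when each pair takes its smaller score with probability $1/(1+\Gamma)$. This law satisfies (1), so (4) holds for it.

We use an averaging argument of the kind used to count nonnegative subset sums (Manickam and Singhi, 1988). Let $U_i$ be independent and uniform on $\{0,\dots,\Gamma\}$. Let $T^{(k)}$ be the total when pair $i$ takes its smaller score exactly if $U_i=k$. Each $T^{(k)}$ has the law of $T$, and

$$\sum_{k=0}^{\Gamma}T^{(k)}=(1+\Gamma)\,\mathbb ET\le0 .$$

If one copy exceeds $h$, the other $\Gamma$ copies sum to less than $-h$. One of them is then below $-h/\Gamma$, so at most $\Gamma$ copies exceed $h$. Hence

$$\#\{k:T^{(k)}>h\}\le\Gamma\,\#\{k:T^{(k)}<-h/\Gamma\}.$$

Taking expectations gives (10). ∎

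### A.4 Proof of Theorem 1

Condition on any independent randomness used by the screening rule. The rule does not see the counts, so the path $(\mathcal O_t,u_t)$ is defined for all steps, including those after $\tau$.

**Step 1: leaving one subgroup out.** Let $\mathcal I_g$ be generated by $V_g$ and by the data and the $\xi$'s of all other subgroups. Run the rule from $\mathcal O_0\setminus\{g\}$ for as long as it leaves $g$ unscreened, and call the result the $g$-path. It is $\mathcal I_g$-measurable. If $g\notin\mathcal O_0$, it agrees with the actual path until $g$ is screened.

Along the $g$-path, compute $P^g_t,B^g_t,N^g_t$ without counting $g$, and form $A^g_t$ and $D^g_t$ from them. Let $\tau_g$ be the first step of the $g$-path with

$$A^g_t+C_t(A^g,D^g)\le\alpha\gamma\,(1+P^g_t), \tag{11}$$

and let $\tau_g=\infty$ if there is none.

Suppose that $g\in\hat{\mathcal S}$. For all $t\le\tau$, the subgroup $g$ is unscreened and $p_g\le u_\tau\le u_t\le\lambda$. So $g$ is counted in $P_t$ and not in $B_t$ or $N_t$. At these steps (11) is the actual stopping condition, and thus $\tau_g=\tau$. Therefore

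$$\frac{\mathbf 1\{g\in\hat{\mathcal S}\}}{1\vee|\hat{\mathcal S}|}\le\frac{\mathbf 1\{\tau_g<\infty,\ p_g\le u_{\tau_g}\}}{1+P^g_{\tau_g}}. \tag{12}$$

Here and below, quantities indexed by $\tau_g$ refer to the $g$-path.

**Step 2: applying relaxed skewness.** Let $g$ be null, $u\in[0,\lambda]$ and $w=u/(1-\lambda)$. Condition (3) at $\lambda$ gives

$$1-\lambda\le\mathbb P(p_g>\lambda\mid V_g)+\kappa\,\mathbb P(L_g=-1\mid V_g).$$

Multiply by $w$ and insert the result in (3) at $u$. Since $L_g=-1$ implies $p_g>\lambda$,

$$\mathbb P(p_g\le u\mid V_g)\le w\,\mathbb P(p_g>\lambda,L_g=1\mid V_g)+\{\kappa+(1+\kappa)w\}\,\mathbb P(L_g=-1\mid V_g).$$

By independence across subgroups, this also holds given $\mathcal I_g$. Apply it to (12). Then insert the factor $\xi_g/\gamma$, which has mean one and is independent of $\mathcal I_g$ and the data of $g$. Finally, use (11) at $\tau_g$. Summing over the nulls gives $\mathrm{FDR}\le\alpha\,\mathbb E\sum_{g\in\mathcal G}Q_g$, where

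$$Q_g=\xi_g\mathbf 1\{\tau_g<\infty\}\,\frac{w_{\tau_g}\mathbf 1\{p_g>\lambda,L_g=1\}+k_{\tau_g}\mathbf 1\{L_g=-1\}}{A^g_{\tau_g}+C_{\tau_g}(A^g,D^g)} .$$

It remains to show that $\sum_gQ_g\le1$ for every realization.

**Step 3: two common stopping times.** Along the actual path put $A^*_t=w_tB_t$ and $D^*_t=k_tN_t$. Define

$$\tau^-=\inf\{t:A^*_t+C_t(A^*,D^*)\le\alpha\gamma(1+P_t)\},$$

$$\tau^+=\inf\{t:A^*_t+C_t(A^*,D)\le\alpha\gamma(1+P_t)\}.$$

Since $D^*\le D$ and $C_t$ is nondecreasing in its second argument, $\tau^-\le\tau^+$.

Suppose that $Q_g>0$. Then $\xi_g=1$, so the $g$-path agrees with the actual path through step $\tau_g$. Also $p_g>\lambda$. For $t\le\tau_g$ we therefore have $P_t^g=P_t$ and $A^g_t=A^*_t$. There are two cases.

- If $L_g=-1$, then $D^g_t=D^*_t$ for $t\le\tau_g$, so $\tau_g=\tau^-$. All such subgroups are unscreened at $\tau^-$, so there are at most $N_{\tau^-}$ of them.
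- If $L_g=1$, then $D^g_t=D_t$ for $t\le\tau_g$, so $\tau_g=\tau^+$. There are at most $B_{\tau^+}$ such subgroups.

Let $Q^-$ and $Q^+$ be the sums of $Q_g$ over the two cases. Whenever the respective sum is positive,

$$Q^-\le\frac{D^*_{\tau^-}}{A^*_{\tau^-}+D^*_{\tau^-}},\qquad Q^+\le\frac{A^*_{\tau^+}}{A^*_{\tau^+}+C_{\tau^+}(A^*,D)} .$$

Each bound is at most one, so we are done unless both sums are positive.

**Step 4: comparing the two times.** If both sums are positive, then $A^*_{\tau^-}\ge A^*_{\tau^+}>0$. By (6) and $\tau^-\le\tau^+$,

$$C_{\tau^+}(A^*,D)\ge\frac{A^*_{\tau^+}}{A^*_{\tau^-}}\,D_{\tau^-}\ge\frac{A^*_{\tau^+}}{A^*_{\tau^-}}\,D^*_{\tau^-}.$$

Hence $Q^+\le A^*_{\tau^-}/(A^*_{\tau^-}+D^*_{\tau^-})$, and $Q^-+Q^+\le1$. ∎

### A.5 Proofs of Remark 1 and Theorem 3

**Remark 1.** For $s<t$ we have $k_sw_t/w_s\le k_t$. With constant $B$ and $N$, this gives $C_t(A,D)=D_t$.

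Write $P(u)=\#\{p_g\le u\}$. The stopping condition at a cutoff $u\in[0,\lambda]$ rearranges to $u\le u(P(u))$. Any such $u$ has $P(u)\ge1$ and $p_{(P(u))}\le u(P(u))$, so $P(u)\le R$. If $R\ge1$, the cutoff $u(R)$ meets the condition, because $P(u(R))\ge R$ and $u(\cdot)$ is nondecreasing.

Let the cutoffs descend through all nonnegative values that $u(r)$ can take for $r,B,N\in\{0,\dots,K\}$. This grid is finite and does not depend on the data. By the previous paragraph, the procedure selects exactly $R$ subgroups.

**Regular subgroups.** Let $g$ be regular with $m\ge2$, so that $\eta<1$. For every $i\in g$,

$$\beta(X_{g\setminus i})\ge\eta(S-M)\ge\eta S/2\ge M .$$

Hence $L_g=1$. Also $b_g\le3\eta S/2$. If $z_g>3\eta$, then

$$p_g\le\bar\Phi\bigg(\frac{z_g-3\eta}{1+\frac32\eta\sqrt{2\log m}}\bigg)+\Big(\frac{3\eta}{z_g-3\eta}\Big)^{2/3}+\frac1m .$$

We have $\eta\sqrt{\log m}\to0$. So for each $z_0>0$ there is a sequence $\zeta\to0$ of nonnegative numbers such that

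$$p_g\le\tilde p_g+\zeta\quad\text{for all regular } g \text{ with } z_g\ge z_0. \tag{13}$$

**Part 1.** Take $z_0=\bar\Phi^{-1}(\lambda')>0$. Let $W=o(K)$ be the number of irregular subgroups. Put $\tilde R=|\tilde{\mathcal S}|$ and $\tilde B=\#\{\tilde p_g>\lambda'\}$.

Eventually $\lambda'+\zeta\le\lambda$. With $u=\tilde u+\zeta$, the facts above then give

$$N\le W,\qquad B\le\tilde B+W,\qquad P(u)\ge\tilde R-W .$$

The numerator of the FDP estimate at $u$ is therefore at most

$$\frac{\tilde u(1+\tilde B)}{1-\lambda}+o(K)\le\frac{\alpha'(1-\lambda')}{1-\lambda}\,\tilde R+o(K).$$

The coefficient of $\tilde R$ is less than $\alpha$. Fix $\epsilon>0$. Eventually, either $\tilde R<\epsilon K$ or $u$ meets the stopping condition. In the second case $P(u)\le R$, so $\hat{\mathcal S}$ contains every regular member of $\tilde{\mathcal S}$. In both cases $|\tilde{\mathcal S}\setminus\hat{\mathcal S}|\le\epsilon K+W$, and $\epsilon$ was arbitrary.

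**Part 2.** Here $N=0$. By (13), $p_g\to0$ for $g\in\mathcal T$. For $g\notin\mathcal T$ we have $T_g\le0$, so $p_g=1$. Finally,

$$u(|\mathcal T|)\ge\lambda\wedge\frac{(1-\lambda)(\alpha|\mathcal T|-\kappa)}{2+K+\kappa}>0 .$$

So eventually $\hat{\mathcal S}=\mathcal T$. ∎

### A.6 Proof of Theorem 4

Let $q=\kappa/(1+\kappa)$ and $f(x)=xq^x$. The function $f$ is log-concave on $(0,\infty)$, and $f(\kappa)=f(\kappa+1)=\kappa q^\kappa\ge\kappa/e$. Hence $\kappa^*=f(\lceil\kappa\rceil)\ge\kappa/e$. Also $jq^j\le\sum_{l\ge1}q^l=\kappa$ for every $j$.

**Part 1.** In each subgroup of $\mathcal J$, fix one matched set and mark one of its units, uniformly and independently. Modify the study in two ways.

- Lower the treated potential outcome of each marked unit until its subgroup satisfies (2).
- Treat each marked unit with probability $1/(1+\kappa)$, and each other unit of its set with probability $\Gamma/(1+\kappa)$.

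For every choice of marks, the modified study satisfies (1) and has $\mathcal J\subseteq\mathcal H_0$. If no marked unit is treated, the observed data are those of the original study under the same assignment.

Now average over the marks. In a modified set, the probability that unit $j$ is unmarked and treated is

$$\frac{n-1}{n}\cdot\frac{\Gamma}{1+\kappa}=\frac qn .$$

The averaged law of the data therefore dominates $q^{|\mathcal J|}$ times the original law. Validity gives

$$\alpha\ge q^{|\mathcal J|}\,\mathbb E\bigg[\frac{|\mathcal S\cap\mathcal J|}{1\vee|\mathcal S|}\bigg],$$

where the expectation is under the original study. This is (9).

If $|\mathcal T|\ge\lceil\kappa\rceil$, take $\mathcal J\subseteq\mathcal T$ of size $\lceil\kappa\rceil$ to get $\mathbb P(\mathcal S=\mathcal T)\le\alpha|\mathcal T|/\kappa^*$. Otherwise $|\mathcal T|<\kappa$, and $\mathcal J=\mathcal T$ gives $\mathbb P(\mathcal S=\mathcal T)\le\alpha q^{-\kappa}\le e\alpha$.

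**Part 2.** Put $u=(\alpha r-\kappa^*)/K\in(0,1)$ and $\rho_g=\mathbb P(L_g=-1)\wedge(1+\kappa)^{-1}$. For null $g$,

$$\mathbb P(p_g\le u)\le u+\kappa\rho_g .$$

When $\rho_g=\mathbb P(L_g=-1)$, this is Lemma 3. Otherwise it follows from $\mathbb P(p_g\le u)\le\mathbb P(L_g=1)\le q=\kappa\rho_g$.

Selecting $g$ requires $p_g\le u$ and $L_{g'}=1$ for all $g'\ne g$. By independence,

$$\mathrm{FDR}\le\frac1r\bigg\{Ku+\kappa\sum_{g\in\mathcal G}\rho_g\prod_{g'\ne g}(1-\rho_{g'})\bigg\}.$$

The second term in braces is affine in each $\rho_g$. Its maximum over $[0,(1+\kappa)^{-1}]^K$ is therefore attained at a vertex. At a vertex with $j$ nonzero coordinates it equals $jq^j\le\kappa^*$. Hence $\mathrm{FDR}\le(Ku+\kappa^*)/r=\alpha$.

In the setting of Theorem 3(2), eventually no sign is negative. Moreover $p_g\to0$ on $\mathcal T$ and $p_g=1$ elsewhere. So the rule eventually selects $\mathcal T$ whenever $|\mathcal T|\ge r$. ∎

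### A.7 Proof of Theorem 5

Let $U=\#\{i\le I:a_i>\hat b\}$. Apply Lemma 1 to the collection of all matched sets, with $\eta=0$. This gives

$$\mathbb EU\le\kappa\sum_{i=1}^I\mathbb P\Big(-X_i>\max_{l\ne i}|X_l|\Big)\le\kappa,$$

because the events in the sum are disjoint.

The selected subgroups are disjoint, so at most $U$ of them have $a_g>\hat b$. Every other selected subgroup has $a_g\vee M_g\le\hat b$, and hence $\psi_g(a_g\vee M_g)\le(\alpha r-\kappa)\omega_g$. By Definition 2, the expected number of null members of $\mathcal C$ with this last property is at most $\alpha r-\kappa$.

The expected number of false discoveries is thus at most $\alpha r$. Since a nonempty $\mathcal S$ has at least $r$ members, its FDR is at most $\alpha$. ∎
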